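\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newcommand{\reals}{{\mathbb R}}
\newcommand{\expect}{{\mathbb E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sym}{\nabla^{\mathrm s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ea}{{\it et al.}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title{How many bad apples spoil the barrel: The breakdown point of Huber-based network localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large sensor networks must locate their nodes even when some of them lie. Soares and Gomes proposed for this task a convex relaxation of the Huber cost that the nodes can minimize among themselves, but did not determine how many malicious nodes it withstands. We answer this question, up to constant factors and in every dimension, for evenly spread networks with anchors along the border. If the network is $D$ hops across, the critical fraction of colluding nodes is of order $\sqrt{\log\log D/\log D}$. Below it, the error is bounded by the regular noise and the Huber radius alone, even if a constant fraction of the honest links is also corrupted; in the noiseless $L_1$ limit every honest node is located exactly. Above it, even randomly placed attackers can displace the honest nodes by $\sqrt D$ hops on average. The attack also defeats the global minimizer of the nonconvex Huber cost, so a tighter relaxation does not help. For a fixed malicious fraction $\eps$, the bias is at most $\exp(-c/\eps^2)$ times the network diameter. Finally, a screening step that needs no communication raises the critical fraction to a constant, independent of the size of the network.
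\end{abstract}

\begin{IEEEkeywords}
Robust estimation, Huber function, breakdown point, convex relaxations, malicious nodes, wormhole attack, network localization, sensor networks.
\end{IEEEkeywords}

\section{Introduction}

A node that reports false ranges harms more than its own position estimate. Its neighbors move to accommodate it, and their neighbors move in turn. Soares and Gomes~\cite{SG16} proposed to contain this damage with the Huber loss, which caps the pull of each measurement. They relaxed the resulting cost to a convex one and proved that two distributed algorithms minimize it. The distance from the minimizer to the true positions was studied by simulation, with one faulty sensor out of ten.

We determine when the minimizer is right. The answer depends on collusion. A constant fraction of corrupted links does no harm. Malicious nodes, however, can pass forces to each other along curved paths, and in a large network this lets an arbitrarily small fraction of them overpower the rest.

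\subsection{The problem}

The nodes have true positions $x_i^\star\in[0,1)^p$, with $p\ge2$. They are either \emph{honest}, forming the set $\mathcal H$, or \emph{malicious}, forming the set $\mathcal B$. Some honest nodes are anchors and have known positions. All other nodes are sensors, and the estimator does not know which sensors are honest. Each link $i\sim j$ carries a reported range $d_{ij}\ge0$.

The radio range is $r\le1/100$, so the network is about $1/r$ hops across. Let $h$ be the power of $1/2$ with $10\sqrt p\,h\le r<20\sqrt p\,h$. A \emph{cell} is a half-open dyadic cube of side $h$.

\begin{assumption}\label{as:net}
For some $\kappa\ge1$ and $\Lambda\ge1$:
\begin{itemize}
\item each cell of $[0,1)^p$ holds between $\kappa$ and $\Lambda\kappa$ honest nodes, at distinct positions;
\item the anchors are the honest nodes within distance $r$ of the boundary of the cube;
\item all links have true length at most $r$, and any two honest nodes within distance $r$ are linked.
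\end{itemize}
\end{assumption}

This assumption holds throughout. The letters $c,C$ denote positive constants that depend only on $p$ and $\Lambda$ and may change from line to line.

\begin{definition}
An \emph{$(\eps,\eta)$-adversary} controls at most $\eps\kappa$ malicious nodes in each cell. It may withhold any link at a malicious node, or report any range on it. It may also replace the ranges on a set of \emph{corrupted} links between honest nodes, with at most $\eta\kappa$ such links at each node.
\end{definition}

The remaining links between honest nodes are \emph{regular}. We let $\sigma$ be the average over these links of the absolute error $\bigl|d_{ij}-\|x_i^\star-x_j^\star\|\bigr|$. No statistical model is imposed. An estimate $x$ is judged by the mean error of the honest nodes,
\[
\err(x)=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|x_i-x_i^\star\|.
\]

\subsection{Related work}

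Convex localization from upper bounds on distances goes back to Doherty \ea~\cite{Doherty}, and Tseng~\cite{Tseng} analyzed the second-order cone relaxation. The convex Huber cost is due to Yousefi \ea~\cite{Yousefi} and, independently, to Soares and Gomes~\cite{SG16}. The later work~\cite{STRONG} develops its algorithms further. The guarantees in~\cite{SG16,STRONG} concern convergence and the gap between optimal costs. They do not bound the positioning error.

Recovery guarantees exist for other estimators and other threats. Javanmard and Montanari~\cite{JM} bound the error of a semidefinite program on random geometric graphs when all measurement errors are small. Ekambaram \ea~\cite{EFR} give a structural condition for exactness of a semidefinite program under non-line-of-sight errors. Hand \ea~\cite{ShapeFit} recover locations from corrupted pairwise directions on Erd\H os--R\'enyi graphs, with a bound on the corruption at each node. Zhong \ea~\cite{Zhong} study one sensor facing malicious beacons. We know of no earlier determination of the fraction of colluding sensors that a cooperative Huber or $L_1$ estimator tolerates. Our locally bounded adversary follows Koo~\cite{Koo}. Our attack is built from wormholes, that is, channels that make distant nodes appear adjacent, as described by Hu \ea~\cite{Hu}.

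The proofs draw on rigidity theory and elasticity. Positive equilibrium stresses certify the rigidity of pinned cable networks~\cite{Connelly}, and the stress we use is a smoothed form of the one attached to a Voronoi diagram~\cite{Ash}. Ornstein~\cite{Ornstein} showed that the symmetric part of a gradient does not control the full gradient in $L^1$. The deformation behind our attack adapts the laminates of Conti \ea~\cite{CFM} and the Riesz products of Kazaniecki and Wojciechowski~\cite{KW}, which exhibit this failure. What we add is that malicious nodes can exploit such a deformation, although each link can only pull, and that they can do essentially nothing worse.

\subsection{Contributions}

Put
\[
\eps_r=\sqrt{\frac{\log\log(1/r)}{\log(1/r)}}.
\]
\begin{enumerate}
\item We prove an error bound for the convex Huber estimator that does not depend on the outliers when $\eps\le c\eps_r$. For larger $\eps$, up to a constant, the extra error is at most $\exp(-c/\eps^2)$ (Section~\ref{sec:guarantee}).
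\item We construct an attack that succeeds when $\eps\ge C\eps_r$. It works against the convex cost, the nonconvex cost, and every cost between them (Section~\ref{sec:attack}).
\item We conclude that the breakdown point has order $\eps_r$, both for worst-case and for random placement of the malicious nodes (Section~\ref{sec:breakdown}).
\item We give a local screening rule under which the same convex estimator tolerates a constant fraction of malicious nodes (Section~\ref{sec:screen}).
\end{enumerate}

\section{Discrepancy measure and convex underestimator}

We scale the Huber loss of radius $R>0$ to have slope one at infinity:
\[
\phi_R(t)=\begin{cases}t^2/(2R)&\text{if }|t|\le R,\\ |t|-R/2&\text{if }|t|\ge R.\end{cases}
\]
We also allow $R=0$, with $\phi_0(t)=|t|$. Up to a positive factor, the nonconvex cost of~\cite{SG16} with a common radius and its convex underestimator are
\[
g_R(x)=\sum_{i\sim j}\phi_R\bigl(\|x_i-x_j\|-d_{ij}\bigr),\qquad
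f_R(x)=\sum_{i\sim j}\phi_R\bigl((\|x_i-x_j\|-d_{ij})_+\bigr),
\]
where $t_+=\max\{t,0\}$. Anchors are held at their true positions, and the costs are minimized over the positions of all sensors, honest or not. Projection onto $[0,1]^p$ increases no distance, so $f_R$ has a minimizer.

It helps to read $f_R$ as the energy of a web of cables. Cable $i\sim j$ is slack up to length $d_{ij}$, and beyond that it pulls with a force of at most one.

\section{Strain of an estimate}

\subsection{From links to a vector field}

For an estimate $x$, write $v_i=x_i-x_i^\star$ for $i\in\mathcal H$. The first-order elongation of a link between honest nodes is
\[
e_{ij}=\frac{(v_i-v_j)\cdot(x_i^\star-x_j^\star)}{\|x_i^\star-x_j^\star\|}.
\]
The relaxation charges only for positive elongations. We normalize their sum as
\begin{equation}\label{eq:E}
E=\frac1W\sum_{i\sim j,\ i,j\in\mathcal H}(e_{ij})_+,\qquad W=\kappa^2h^{1-p}.
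\end{equation}
There are at most $CW/h$ links in this sum. The next result shows that this one-sided quantity controls the whole deformation of the network. We write $\sym V=(\nabla V+\nabla V^\top)/2$, and $\|\cdot\|_1$ for the norm of $L^1(\reals^p)$.

\begin{proposition}\label{prop:field}
For each estimate $x$ there is a smooth $V:\reals^p\to\reals^p$, supported in $[2h,1-2h]^p$, with the following properties. Put $w_i=v_i-V(x_i^\star)$. For a cell $Q$, let $\beta_Q$ be the supremum of $h\|\sym V\|+h^2\|\nabla^2V\|$ over the points within distance $4r$ of $Q$. Then
\begin{gather}
\kappa\sum_{i\in\mathcal H}\|w_i\|+\kappa^2\sum_Q\beta_Q\le CWE,\label{eq:field}\\
\err(x)+\|\sym V\|_1+h\|\nabla^2V\|_1\le CE,\label{eq:errE}\\
h^p\sum_Q\sup_Q\|V\|\le C\bigl(\err(x)+hE\bigr).\label{eq:supV}
\end{gather}
\end{proposition}

Appendix~\ref{app:field} contains the proof.

\subsection{Control of rotations}

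Proposition~\ref{prop:field} does not bound the local rotations, that is, the antisymmetric part of $\nabla V$. For this we use a Korn inequality at finite resolution.

\begin{proposition}\label{prop:korn}
For $N\ge16$ and smooth $V:\reals^p\to\reals^p$ supported in $[0,1]^p$,
\[
\|\nabla V\|_1\le C\,\frac{\log N}{\log\log N}\,\|\sym V\|_1+\frac CN\,\|\nabla^2V\|_1 .
\]
\end{proposition}

Bounds of this type with the factor $\log N$ are standard~\cite{KW}. We use the finer form only as a tool and do not count it among our contributions. A full proof is given in Appendix~\ref{app:korn}.

\section{Robustness analysis}

\subsection{Recovery guarantee}\label{sec:guarantee}

\begin{theorem}[Recovery]\label{th:rec}
Consider any $(\eps,\eta)$-adversary with $\eps,\eta\le c$, and any $R\ge0$. Every minimizer $\hat x$ of $f_R$ satisfies
\begin{enumerate}
\item $\err(\hat x)\le C(\sigma+R)/r$, if $\eps\le c\eps_r$;
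\item $\err(\hat x)\le C(\sigma+R)/r+\exp(-c/\eps^2)$, with no further condition.
\end{enumerate}
\end{theorem}

The term $\sigma/r$ is the error of one range accumulated over the hops that cross the network. If $\sigma=R=0$, the first claim says that every honest node is located exactly.

The proof, in Appendix~\ref{app:rec}, explains the square of $\eps$. A malicious node is free to move, so the forces on it must balance. If it pulls only on honest neighbors, it exerts no net force or torque on them, and they resist it locally. The remaining danger comes from links between two malicious nodes. These make up a fraction of order $\eps^2$ of all links, and they can act on the local rotations.

\subsection{A multiscale wormhole attack}\label{sec:attack}

\begin{theorem}[Attack]\label{th:att}
Let $1/\kappa\le\eps\le c$ and $\delta=\exp\bigl(-C\eps^{-2}\log(1/\eps)\bigr)$. Suppose that each cell of $[\frac14,\frac12)^p$ holds at least $\eps\kappa$ malicious nodes, that no link between honest nodes is corrupted, and that
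\[
r\le\delta,\qquad \sigma+R\le\delta r.
\]
Then the malicious nodes can report range zero on some links and withhold the others, with the following effect. For every function $H$ with $f_R\le H\le g_R$, every global minimizer $\hat x$ of $H$ has
\[
\err(\hat x)\ge\delta.
\]
For $H=f_R$, they may report the range $\sqrt p$ instead of withholding a link.
\end{theorem}

For fixed $\eps$, the error $\delta$ does not shrink as the network grows. The theorem covers $g_R$ itself. It also covers the relaxations of $g_R$ that let the nodes move in a space of higher dimension, because projecting back increases no distance.

The attackers form wires of nodes that claim to coincide. Each wire pulls its two ends together along the straight line between them, although the wire itself makes a detour. Disjoint wires of $L$ different sizes can therefore load the same small region. The total load is of order $L\eps^2$, and the honest links yield when it exceeds a constant. The construction is in Appendix~\ref{app:att}.

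\subsection{Breakdown point}\label{sec:breakdown}

We use the breakdown point in the exact-fit sense. It is the least $\eps$ for which, when $\sigma=0$, some $(\eps,0)$-adversary makes a minimizer of $f_0$ misplace an honest node.

\begin{corollary}\label{cor:bp}
If $r\le c$ and $\kappa\ge1/\eps_r$, the breakdown point lies between $c\eps_r$ and $C\eps_r$. A $(C\eps_r,0)$-adversary can force $\err(\hat x)\ge\sqrt r$ for every minimizer of $f_0$ or $g_0$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{th:rec}. For $\eps=A\eps_r$ with $A\ge1$, we have $\log(1/\eps)\le\frac12\log\log(1/r)$. So in Theorem~\ref{th:att}, $\delta\ge r^{C/(2A^2)}\ge\sqrt r$ once $A$ is a large constant. The attack needs $\lceil\eps\kappa\rceil\le2\eps\kappa$ nodes per cell.
\end{proof}

The same threshold holds for random networks. Draw $n$ nodes independently from a density bounded above and below on the cube, and make each one malicious independently with probability $\pi\le1/2$. Let $r\to0$ with $nr^p\ge C(\log n)^{3/2}$, where constants now depend on the density bounds. Since $\eps_r\ge(\log n)^{-1/2}$, Chernoff's bound and a union bound over the cells give all the required counts, with $\kappa$ of order $nh^p$. Hence, for $\sigma=R=0$ and with probability tending to one, recovery is exact against all reports if $\pi\le c\eps_r$, and error $\sqrt r$ can be forced if $\pi\ge C\eps_r$.

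\subsection{Screening restores a constant breakdown point}\label{sec:screen}

In the attack, the estimate of a malicious node drifts many hops away from its true position. Algorithm~\ref{alg:screen} prevents this by using its honest neighbors as a tether. Steps 1 and 2 are applied by the estimator to the table of links and ranges, and each decision involves the links of a single node.

\begin{algorithm}[h]
\caption{Screened Huber localization}\label{alg:screen}
\begin{algorithmic}[1]
\REQUIRE $r$; $\kappa$; $R\le r$; the ranges $d_{ij}$; the anchor positions
\STATE discard, in one pass, every sensor with fewer than $\kappa$ links;
\STATE replace each remaining range $d_{ij}$ by $\min\{d_{ij},r\}$;
\RETURN a minimizer $\hat x$ of $f_R$ for the remaining data
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Screened recovery]\label{th:screen}
Against any $(\eps,\eta)$-adversary with $\eps,\eta\le c$, Algorithm~\ref{alg:screen} discards no honest node, and $\err(\hat x)\le C(\sigma+R)/r$.
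\end{theorem}

This is also proved in Appendix~\ref{app:rec}. The screened problem has the same form as the original, so for $R>0$ the distributed solvers of~\cite{SG16,STRONG} apply to it.

\section{Discussion and conclusions}

Bounding the influence of each measurement does not give a breakdown point that is independent of the size of the network. Against colluding nodes, the convex Huber estimator breaks down at a fraction of order $\eps_r$, and the nonconvex estimator does no better. The decline is slow. The attack needs a very large network when $\eps$ is small, and the bias it causes is smaller than any power of $\eps$. Capping the ranges and checking the degrees removes the effect.

Some questions remain. For fixed $\eps$, our bounds on the worst bias differ by a factor $\log(1/\eps)$ in the exponent. We have not optimized the constants, and the largest fraction tolerated after screening is unknown. Finally, our guarantees use anchors along the whole border and, under noise, bound the mean error rather than the largest one.

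\appendices

\section{Proof of Proposition~\ref{prop:field}}\label{app:field}

\subsection{Definitions}

In this appendix only honest nodes appear, and $x_i$ denotes the true position. Place a fictitious node with $v_i=0$ at the center of each cell outside the cube. Give node $i$ the weight $\mu_i$, equal to one over the number of nodes in its cell. Put
\[
q_{ij}=(v_i-v_j)\cdot(x_i-x_j).
\]
For $k=1,2$, let $B_Q^k$ be the block of $(2k+1)^p$ cells centered at $Q$. A \emph{rigid field} is an affine map with antisymmetric linear part.

We will use the following fact. For every unit vector $u$, two opposite corner cells of $B_Q^1$ satisfy
\begin{equation}\label{eq:corner}
u\cdot(y-y')\ge h\quad\text{for all $y$ in the first and $y'$ in the second.}
\end{equation}
To see this, choose the corners according to the signs of the coordinates of $u$.

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:stress}
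$\displaystyle\sum_Q\sum_{i,j\in B_Q^2}\mu_i\mu_j|q_{ij}|\le Ch^{2-p}E$.
\end{lemma}

\begin{proof}
Let $\bar h=\sqrt p\,h$ be the diameter of a cell. For $z\in\reals^p$, define $\tau(z)>0$ by
\begin{equation}\label{eq:tau}
\sum_i\mu_i\pi_i(z)=h^{-p}\int(16\bar h^2-\|y\|^2)_+\,dy,\qquad \pi_i(z)=\bigl(\tau(z)-\|z-x_i\|^2\bigr)_+ .
\end{equation}
The left side is continuous in $\tau$ and strictly increasing where positive, so $\tau(z)$ is unique. If $y$ lies in the cell of $x_i$, then
\[
(9\bar h^2-\|z-x_i\|^2)_+\le(16\bar h^2-\|z-y\|^2)_+\le(25\bar h^2-\|z-x_i\|^2)_+ .
\]
Averaging over each cell and summing gives $9\bar h^2\le\tau\le25\bar h^2$. Hence the set $I(z)=\{i:\pi_i(z)>0\}$ has diameter at most $10\bar h\le r$, and it contains all nodes of $B_Q^2$ when $z\in Q$. Its total weight $\mu(z)$ lies in $[1,C]$. Let $\bar x(z)$ be its weighted centroid.

Changing every $\|z-x_i\|^2$ by at most $s$ changes $\tau$ by at most $s$, and locally only finitely many nodes matter. So $\tau$ is locally Lipschitz. Differentiating~\eqref{eq:tau} gives, almost everywhere,
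\[
\nabla\tau=2(z-\bar x),\qquad\nabla\pi_i=2(x_i-\bar x)\,\mathbf 1_{i\in I(z)} .
\]
Each $\pi_i$ has compact support, and therefore
\[
0=\sum_i\mu_iv_i\cdot\int\nabla\pi_i\,dz=\int\frac1{\mu(z)}\sum_{i,j\in I(z)}\mu_i\mu_jq_{ij}\,dz .
\]
It follows that the last integral with $|q_{ij}|$ in place of $q_{ij}$ equals twice the one with $(q_{ij})_+$. The former is at least $ch^p$ times the sum in the lemma. In the latter, a pair with $q_{ij}\ne0$ contains a sensor, so it is a real link, and $\mu_i\mu_j(q_{ij})_+\le\kappa^{-2}r(e_{ij})_+$. Each pair appears for a set of $z$ of volume at most $Ch^p$. The claim follows from~\eqref{eq:E}.
\end{proof}

\begin{lemma}\label{lem:local}
Let $Q$ be a cell.
\begin{enumerate}
\item Every affine map $A$ satisfies $\sup_Q\|A\|+h\|\nabla A\|\le C\sum_{i\in B_Q^1}\mu_i\|A(x_i)\|$.
\item There is a rigid field $\rho_Q$, equal to zero if $v$ vanishes on $B_Q^2$, with
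\[
\alpha_Q:=\sum_{i\in B_Q^2}\mu_i\|v_i-\rho_Q(x_i)\|\le\frac Ch\sum_{i,j\in B_Q^2}\mu_i\mu_j|q_{ij}| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $i,j$ independently from the block in question, with probabilities proportional to the weights. Move the origin so that $\expect x_i=0$. By~\eqref{eq:corner}, $\Gamma=\expect x_ix_i^\top$ has all its eigenvalues at least $ch^2$. The first claim follows from $A(0)=\expect A(x_i)$ and $\nabla A=\expect[A(x_i)x_i^\top]\Gamma^{-1}$.

For the second claim, expand
\[
\expect_j[q_{ij}x_j]=-\Gamma v_i-\expect[x_jv_j^\top]x_i+\expect[(v_j\cdot x_j)x_j].
\]
Thus $v_i=Gx_i+g+u_i$ for a matrix $G$ and a vector $g$, with $\expect\|u_i\|\le Ch^{-1}\expect|q_{ij}|$. Let $G_s$ be the symmetric part of $G$, and put $q'_{ij}=(x_i-x_j)^\top G_s(x_i-x_j)$. Then $\expect|q'_{ij}|\le C\expect|q_{ij}|$. As in classical multidimensional scaling, $\expect[q'_{ij}x_ix_j^\top]=-2\Gamma G_s\Gamma$, so $\|G_s\|\le Ch^{-2}\expect|q_{ij}|$. Take $\rho_Q(y)=(G-G_s)y+g$.
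\end{proof}

\subsection{The proposition}

The lemmas give $\sum_Q\alpha_Q\le Ch^{1-p}E$. Take a smooth partition of unity $\{\chi_Q\}$, with $\chi_Q$ supported in $B_Q^1$ and $\|\nabla^k\chi_Q\|\le Ch^{-k}$ for $k\le2$. Set $V=\sum_Q\chi_Q\rho_Q$. Honest sensors are more than $10h$ from the boundary, so $V$ has the required support.

On $Q$ we have $V-\rho_Q=\sum_{Q'\subset B_Q^1}\chi_{Q'}(\rho_{Q'}-\rho_Q)$. Each such $Q'$ satisfies $B_Q^1\subset B_{Q'}^2$. Apply the first part of Lemma~\ref{lem:local} to $\rho_{Q'}-\rho_Q$. Since $\sym\rho_Q=0$, we get
\[
\sup_Q\bigl(\|V-\rho_Q\|+h\|\sym V\|+h^2\|\nabla^2V\|\bigr)\le C\sum_{Q'\subset B_Q^1}\alpha_{Q'} .
\]
Summing over $Q$ proves~\eqref{eq:field}, and with it the bounds on the two integrals in~\eqref{eq:errE}. The same lemma gives $\sup_Q\|\rho_Q\|\le C\alpha_Q+C\sum_{i\in B_Q^1}\mu_i\|v_i\|$, which proves~\eqref{eq:supV}.

Finally, $\partial_kV_k$ is an entry of $\sym V$. Integrating it along lines parallel to the $k$th axis gives $\sum_Q\sup_Q\|V\|\le Ch^{-1}\sum_Q\beta_Q\le Ch^{-p}E$. Together with $\|v_i\|\le\|w_i\|+\|V(x_i)\|$, this bounds the mean error by $CE$. \hfill$\square$

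\section{Proof of Proposition~\ref{prop:korn}}\label{app:korn}

At most scales, $\sym V$ is locally close to a scalar function times a fixed matrix. Fields of exactly that form have a simple structure, used by Rindler~\cite{Rindler}. We make this quantitative.

Restricting to planes parallel to two coordinate axes and using Fubini's theorem, we may assume $p=2$. Put $D=\sym V$ and $\omega=(\partial_1V_2-\partial_2V_1)/2$. It suffices to bound $\|\omega\|_1$. In any positively oriented orthonormal frame,
\begin{equation}\label{eq:compat}
\partial_1\omega=\partial_1D_{12}-\partial_2D_{11},\qquad\partial_2\omega=\partial_1D_{22}-\partial_2D_{12}.
\end{equation}
Matrices carry the Frobenius norm and inner product.

\subsection{Scales}

Let $K$ be the probability density proportional to $\exp(-\sqrt{1+\|y\|^2})$, and let $K_s(y)=s^{-2}K(y/s)$. Put $M=2(\log N)^{1/8}$ and $s_j=M^{j-1}/N$. Define $V^0=V$ and $V^j=K_{s_j}*V^{j-1}$, with corresponding $D^j$ and $\omega^j$. The numbers $A_j=\|D^j\|_1$ are nonincreasing. We will show that, for $j\ge1$ and $\|y\|\le s_{j+1}$,
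\begin{equation}\label{eq:window}
\|\omega^j(\cdot+y)-\omega^j\|_1\le CA_0+CM^2\sqrt{A_0(A_{j-1}-A_{j+2})}.
\end{equation}

Assume this for now. By the triangle inequality, it holds for every $y$ with an extra factor $1+\|y\|/s_{j+1}$. Averaging over $y$ bounds $\|\omega^{j+1}-\omega^j\|_1$ by a constant times the right side of~\eqref{eq:window}. Let $J$ be the first index with $s_J\ge1$, so that $J\le C\log N/\log\log N$. At the two ends,
\[
\|\omega^1-\omega^0\|_1\le\frac CN\|\nabla^2V\|_1,\qquad\|\omega^J\|_1\le C\|V\|_1\le CA_0,
\]
where the last step uses $\|V_k\|_1\le\|\partial_kV_k\|_1$. By the Cauchy--Schwarz inequality, the steps in between sum to at most $CA_0(J+M^2\sqrt J)$. Since $M^2\sqrt J\le C(\log N)^{3/4}$, the proposition follows.

\subsection{Proof of~\eqref{eq:window}}

Rescale so that $s_j=1$. For $z\in\reals^2$, put $[u]_z=\int\|u(x)\|K_{M^2}(z-x)\,dx$. Then $\int[u]_z\,dz=\|u\|_1$. A translation by $y$ increases $[\cdot]_z$ by a factor of at most $e^{\|y\|/M^2}$. In particular, convolution with $K$, $\nabla K$ or $\nabla^2K$ increases it by at most a constant factor.

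Put $a(z)=[D^{j-1}]_z$ and $b(z)=\|(K_{M^2}*D^{j-1})(z)\|$, and let $\zeta=\sqrt{2a(a-b)}$. Convolutions commute, so $\int b\ge A_{j+2}$. Hence
\[
\int a\le A_0,\qquad\int\zeta\le\sqrt{2A_0(A_{j-1}-A_{j+2})}.
\]
It is thus enough to prove, for fixed $z$ and $\|y\|\le M$, that
\begin{equation}\label{eq:localwindow}
[\omega^j(\cdot+y)-\omega^j]_z\le Ca+CM^2\zeta .
\end{equation}

Choose a unit symmetric matrix $P$ with $\langle P,(K_{M^2}*D^{j-1})(z)\rangle=b$. Write $D^{j-1}=\tilde mP+\tilde Z$, where $\tilde m=\langle P,D^{j-1}\rangle$. Then $\|\tilde Z\|^2\le2\|D^{j-1}\|(\|D^{j-1}\|-\tilde m)$, so $[\tilde Z]_z\le\zeta$ by the Cauchy--Schwarz inequality. Now convolve with $K$, rotate to diagonalize $P$, and factor out an eigenvalue of largest modulus. We obtain
\[
D^j=m\,\mathrm{diag}(1,\lambda)+Z,\qquad|\lambda|\le1,
\]
with $[\nabla^km]_z\le Ca$ and $[\nabla^kZ]_z\le C\zeta$ for $k\le2$. Writing $\omega$ for $\omega^j$, equation~\eqref{eq:compat} becomes
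\begin{equation}\label{eq:system}
\partial_1\omega=-\partial_2m+Y_1,\qquad\partial_2\omega=\lambda\,\partial_1m+Y_2,
\end{equation}
where $[Y]_z+[\nabla Y]_z\le C\zeta$.

\emph{Case 1: $\lambda=-\theta^2$ with $1/M\le\theta\le1$.} Let $u_\pm=(\pm\theta,1)$. By~\eqref{eq:system}, $u_\pm\cdot\nabla(\omega\pm\theta m)=u_\pm\cdot Y$. So translating $\omega$ by $tu_\pm$ with $|t|\le M^2$ changes it by at most $Ca+CM^2\zeta$ in $[\cdot]_z$. We can write $y=t_+u_++t_-u_-$ with $|t_\pm|\le M^2$, and~\eqref{eq:localwindow} follows.

\emph{Case 2: $\lambda>-M^{-2}$.} If $\lambda<0$, move the term $\lambda\partial_1m$ into $Y_2$ and replace $\lambda$ by zero. Now $0\le\lambda\le1$, and $[Y]_z+[\nabla Y]_z\le C\zeta'$ with $\zeta'=\zeta+a/M^2$. Let $\mathcal L=\lambda\partial_1^2+\partial_2^2$. The terms in $m$ cancel in $\mathcal L\omega$, so $[\mathcal L\omega]_z\le C\zeta'$. For a standard Gaussian vector $\xi$,
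\[
e^{t\mathcal L}u(x)=\expect\,u\bigl(x+\sqrt{2t}\,(\sqrt\lambda\,\xi_1,\xi_2)\bigr).
\]
These operators are uniformly bounded in $[\cdot]_z$ for $t\le M^2$. With $T=e^{M^2\mathcal L}$, we get $[T\omega-\omega]_z\le CM^2\zeta'$. Gaussian integration by parts gives $[\partial_2Tm]_z+[\sqrt\lambda\,\partial_1Tm]_z\le Ca/M$. By~\eqref{eq:system}, $[\nabla T\omega]_z\le Ca/M+C\zeta'$. The left side of~\eqref{eq:localwindow} is therefore at most $CM^2\zeta'+CM(a/M+\zeta')\le Ca+CM^2\zeta$. \hfill$\square$

\section{Proofs of Theorems~\ref{th:rec} and~\ref{th:screen}}\label{app:rec}

\subsection{Definitions}

Let $\hat x$ minimize $f_R$, and let $v,E,V,w,\beta$ be as in Proposition~\ref{prop:field} for $\hat x$. For a link between honest nodes put $\delta_{ij}=\|\hat x_i-\hat x_j\|-\|x_i^\star-x_j^\star\|$. Convexity of the norm gives $\delta_{ij}\ge e_{ij}$. Define
\[
E'=\frac1W\sum_{\text{regular links}}(\delta_{ij})_+ .
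\]
Split $f_R=f^{\mathcal H}+f^{\mathcal B}$, where $f^{\mathcal B}$ collects the links with a malicious end.

Hold the honest nodes at $y_j=x_j^\star$, and choose the malicious positions $y_b$ to minimize $f^{\mathcal B}$. The optimality conditions supply, for each link of $f^{\mathcal B}$, a subgradient $F_{ij}=-F_{ji}$ of $u\mapsto\phi_R((\|u\|-d_{ij})_+)$ at $u=y_i-y_j$, such that
\begin{equation}\label{eq:equil}
F_b:=\sum_{j\in\mathcal H,\ j\sim b}F_{jb}=\sum_{a\in\mathcal B,\ a\sim b}F_{ba}\qquad(b\in\mathcal B).
\end{equation}
We have $\|F_{ij}\|\le1$. If $y_i\ne y_j$, then $F_{ij}$ is a nonnegative multiple of $y_i-y_j$.

The point $y_b$ may be far from $x_b^\star$. We replace it by a nearby point $z_b$ on the line of action of $F_b$. If $\|y_b-x_b^\star\|\le3r$, put $z_b=y_b$. Otherwise, $F_{jb}=\lambda_j(x_j^\star-y_b)$ with $\lambda_j\ge0$ for all honest neighbors $j$. We then put $z_b=\sum_j\lambda_jx_j^\star/\sum_j\lambda_j$, or $z_b=x_b^\star$ if $\sum_j\lambda_j=0$. In this second case $F_b=(\sum_j\lambda_j)(z_b-y_b)$. In both cases $\|z_b-x_b^\star\|\le3r$. Finally, let
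\[
\Psi=\sum_{a\sim b,\ a,b\in\mathcal B}F_{ba}\cdot\bigl(V(z_b)-V(z_a)\bigr),
\]
where each link is counted once.

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:main}
If $\eps,\eta\le c$, then $E\le2E'$ and
\begin{equation}\label{eq:main}
E'\le2|\Psi|/W+C(\sigma+R)/r .
\end{equation}
\end{lemma}

\begin{proof}
Let $Q(i)$ be the cell of $x_i^\star$. For a link between honest nodes, $|e_{ij}|\le\|w_i\|+\|w_j\|+C\beta_{Q(i)}$. By~\eqref{eq:field}, the sum of $|e_{ij}|$ over the corrupted links is at most $C\eta WE$. So $E\le E'+C\eta E$, which gives $E\le2E'$.

Consider the change in $f^{\mathcal H}$ from $x^\star$ to $\hat x$. A regular link with measurement error $\nu$ contributes at least $(\delta_{ij})_+-2|\nu|-R/2$. A corrupted link contributes at least $-|e_{ij}|$, because its cost is a nondecreasing, $1$-Lipschitz function of its length. Thus
\begin{equation}\label{eq:honest}
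f^{\mathcal H}(\hat x)-f^{\mathcal H}(x^\star)\ge WE'-C\eta WE-C(\sigma+R)W/h .
\end{equation}
By the subgradient inequality and~\eqref{eq:equil},
\begin{equation}\label{eq:bad}
f^{\mathcal B}(\hat x)-f^{\mathcal B}(y)\ge\sum_{b\in\mathcal B}\ \sum_{j\in\mathcal H,\ j\sim b}F_{jb}\cdot v_j .
\end{equation}

Fix $b\in\mathcal B$. Let $\rho$ be the rigid field with the same value and the same antisymmetric derivative as $V$ at $x_b^\star$. Then $\|V-\rho\|\le C\beta_{Q(b)}$ within distance $3r$ of $x_b^\star$. For any points $u,u'$, the vector $\rho(u)-\rho(u')$ is orthogonal to $u-u'$. Hence
\[
\sum_jF_{jb}\cdot\rho(x_j^\star)=F_b\cdot\rho(y_b)=F_b\cdot\rho(z_b),
\]
and therefore
\[
\Bigl|\sum_jF_{jb}\cdot v_j-F_b\cdot V(z_b)\Bigr|\le\sum_j\bigl(\|w_j\|+C\beta_{Q(b)}\bigr).
\]
Here $j$ runs over the honest neighbors of $b$, of which there are at most $C\kappa$. Each honest node has at most $C\eps\kappa$ malicious neighbors, and each cell has at most $\eps\kappa$ malicious nodes. By~\eqref{eq:field}, these errors sum to at most $C\eps WE$. Also $\sum_bF_b\cdot V(z_b)=\Psi$, by~\eqref{eq:equil}. So the right side of~\eqref{eq:bad} is at least $\Psi-C\eps WE$.

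Add~\eqref{eq:honest} and~\eqref{eq:bad}, use $f_R(\hat x)\le f_R(y)$, and absorb $C(\eps+\eta)E$ into $E'/2$.
\end{proof}

\begin{lemma}\label{lem:grad}
If $\eps,\eta\le c$ and $E'>0$, then
\[
|\Psi|\le C\eps^2WE'\min\bigl\{\eps_r^{-2},\ \log(2+1/E')\bigr\}.
\]
\end{lemma}

\begin{proof}
At most $C\eps^2\kappa^2$ links between malicious nodes have an end $b$ in a given cell $Q$. For each of them, the segment from $z_a$ to $z_b$ lies within distance $4r$ of $Q$. So
\[
\|V(z_b)-V(z_a)\|\le Ch^{1-p}\int_Q\|\nabla V\|+C\beta_Q .
\]
Hence $|\Psi|\le C\eps^2W(\|\nabla V\|_1+E)$. Proposition~\ref{prop:korn} with $N=1/r$, together with~\eqref{eq:errE}, gives $\|\nabla V\|_1\le C\eps_r^{-2}E'$. It remains to prove
\begin{equation}\label{eq:loggrad}
\|\nabla V\|_1\le CE'\log(2+1/E').
\end{equation}

We use the operator norm for $\nabla V$. Let $z\in Q$ with $\nabla V(z)\ne0$, so that $B_Q^1$ lies in the cube. Apply~\eqref{eq:corner} to a top right singular vector of $\nabla V(z)$. For honest nodes $i,j$ in the two corner cells,
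\[
h\|\nabla V(z)\|\le\|V(x_i^\star)-V(x_j^\star)\|+C\beta_Q\le2r+(\delta_{ij})_++\|w_i\|+\|w_j\|+C\beta_Q .
\]
At least $\kappa^2/2$ of these pairs are regular links. Average over them, integrate in $z$, and use~\eqref{eq:field}. With $C_0=2r/h\le C$, this gives
\[
\int(\|\nabla V\|-C_0)_+\le CE'.
\]

Next, $\Delta V_k=2\sum_l\partial_l(\sym V)_{kl}-\partial_k\operatorname{tr}\sym V$. So the entries of $\nabla V$ are sums of second-order Riesz transforms of entries of $\sym V$. These transforms have weak type $(1,1)$~\cite[Chs.~II and~III]{Stein}. That is, the set where $\|\nabla V\|>s$ has volume at most $C\|\sym V\|_1/s\le CE'/s$. Its volume is also at most one. Integrating the smaller of these bounds over $0<s<C_0$, and adding the previous display, proves~\eqref{eq:loggrad}.
\end{proof}

\subsection{Theorems}

By~\eqref{eq:errE} and Lemma~\ref{lem:main}, $\err(\hat x)\le CE'$. So it suffices to bound $E'$, and we may assume $E'>0$.

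\begin{proof}[Proof of Theorem~\ref{th:rec}]
If $\eps\le c\eps_r$, or if $\log(2+1/E')\le c/\eps^2$, Lemma~\ref{lem:grad} gives $2|\Psi|/W\le E'/2$. Then~\eqref{eq:main} gives $E'\le C(\sigma+R)/r$. Otherwise $E'\le(e^{c/\eps^2}-2)^{-1}$. After decreasing $c$, this proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:screen}]
Each honest node has at least $2^p\kappa-1\ge\kappa$ links, so none is discarded. Capping does not increase the error of a regular link. Thus Lemma~\ref{lem:main} applies to the screened data. A surviving malicious node $b$ has at least $\kappa-C\eps\kappa\ge\kappa/2$ honest neighbors.

Suppose that $s=\|y_b-x_b^\star\|>3r$. Each honest neighbor $j$ then has $\|x_j^\star-y_b\|>2r\ge d_{jb}+R$. So $F_{jb}$ is the unit vector along $x_j^\star-y_b$. Its component in the direction of $x_b^\star-y_b$ is at least $(s-r)/(s+r)\ge1/2$. Hence $\|F_b\|\ge\kappa/4$. But~\eqref{eq:equil} gives $\|F_b\|\le C\eps\kappa$, a contradiction.

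Therefore $z_b=y_b$ for all $b$. In each term of $\Psi$, either $z_a=z_b$ or $F_{ba}$ is parallel to $z_b-z_a$. Such a term involves only $\sym V$, and its absolute value is at most $C\beta_{Q(b)}$. By~\eqref{eq:field}, $|\Psi|\le C\eps^2WE$. Now~\eqref{eq:main} gives $E'\le C(\sigma+R)/r$.
\end{proof}

\section{Proof of Theorem~\ref{th:att}}\label{app:att}

\subsection{Definitions}

Let $L=\lceil C_1\eps^{-2}\rceil$, where $C_1\ge1$ is fixed at the end. The constants in the lemmas below do not depend on $C_1$. Since $\eps\le c$, we may assume that $L$ is large. Let $M$ be the power of two in $[L,2L)$, and put
\[
\ell_k=M^{-k}/4,\qquad\ell=\ell_{2L},\qquad t=16^{-L},\qquad\gamma=\lceil\eps\kappa\rceil\le2\eps\kappa\le\kappa .
\]
The constant in the definition of $\delta$ is taken so large that $\delta\le c_1t\ell/M$, for a small constant $c_1$ also fixed at the end. In particular, $h\le t\ell/M$. A \emph{$k$-cube} is a dyadic cube of side $\ell_k$.

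\subsubsection{The deformation}

For $1\le k\le2L$, let $a(k)=2$ if $k$ is odd and $a(k)=1$ if $k$ is even. For $z\in\reals^p$, put
\[
s_k(z)=(-1)^{\lfloor z_{a(k)}/\ell_k\rfloor}.
\]
Let $S_k$ be the primitive of $s_k$ in the variable $z_{a(k)}$ that vanishes at zero, so $0\le S_k\le\ell_k$. Define
\[
\Omega_0=[\tfrac14,\tfrac12)^p,\qquad\Omega_k=\Omega_{k-1}\cap\{s_k=1\},\qquad m_k=2^k\mathbf 1_{\Omega_k}.
\]
The set $\Omega_k$ is a union of $k$-cubes and has volume $2^{-k}4^{-p}$. Also $m_k=m_{k-1}(1+s_k)$. With $\mathbf e_1,\mathbf e_2$ the first two coordinate vectors, set
\[
U_0=m_0z_2\,\mathbf e_1,\qquad U_k=m_{k-1}S_k\,\mathbf e_{3-a(k)},\qquad U=\sum_{k=0}^{2L}U_k .
\]
On each $k$-cube, $U_0+\dots+U_k$ is affine. By induction, its gradient $G_k$ satisfies
\begin{equation}\label{eq:G}
\|G_k\|\le2^k,\qquad u^\top G_ku=m_ku_1u_2\quad(u\in\reals^p).
\end{equation}
The remaining terms satisfy
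\begin{equation}\label{eq:tail}
\sum_{j>k}\|U_j\|\le\sum_{j>k}2^{j-1}\ell_j\le2^{k+1}\ell_k/M .
\end{equation}

\subsubsection{The wires}

Let $k\in\{0,2,\dots,2L-2\}$, and let $T\subset\Omega_k$ be a $k$-cube. Cut $T$ into square layers, one cell thick and parallel to $\mathbf e_1,\mathbf e_2$. Each layer is an $n\times n$ array of cells, where $n=\ell_k/h$.

Among its lowest $n/4$ rows, $n/8$ have $s_{k+1}=-1$. Number these from the bottom. Among its rightmost $n/4$ columns, $n/8$ have $s_{k+2}=-1$. Number these from the right. The $q$th \emph{wire} starts at the left side of the layer, follows the $q$th chosen row until it meets the $q$th chosen column, and follows that column to the top.

The wires in a layer are nested, hence disjoint. Wires of level $k$ lie in $\Omega_k\setminus\Omega_{k+2}$, so wires of different levels are disjoint too. The number of wires of level $k$ is
\begin{equation}\label{eq:count}
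\frac{2^{-k}4^{-p}}{\ell_k^p}\cdot\frac{n^{p-1}}8=\frac{4^{-p}}8\cdot\frac{h^{1-p}}{2^k\ell_k}.
\end{equation}

For each wire, form a sequence of groups of $\gamma$ nodes. The first group consists of honest nodes in its first cell. Then comes one group of malicious nodes from each of its cells, in order. The last group consists of honest nodes in its last cell. The adversary reports range zero on all pairs from consecutive groups. These pairs are within distance $2\sqrt p\,h\le r$. It withholds all its other links.

For a wire, let $\Delta$ be the true centroid of its last group minus that of its first group. At level $k$, we have $\Delta_1,\Delta_2\ge\ell_k/2$ and $\|\Delta\|\le\sqrt p\,\ell_k$. Put
\[
\Phi=\gamma^2\sum_{\text{wires}}\|\Delta\| .
\]

\subsection{Auxiliary lemmas}

The first lemma says that an accurate estimate cannot cost much less than $\Phi$. The second exhibits an estimate that does.

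\begin{lemma}\label{lem:lower}
Every estimate $x$ satisfies $f_R(x)\ge\Phi-CW\err(x)/\ell-C(\sigma+R)W/h$.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:field} to $x$. The links between honest nodes cost at least $WE-C(\sigma+R)W/h$. By convexity, the links between two consecutive groups cost at least $\gamma^2$ times the distance between their estimated centroids, minus $\gamma^2R/2$. Let $\mathcal J$ be the set of honest nodes in the end groups. The triangle inequality along each wire gives
\begin{equation}\label{eq:lower1}
f_R(x)\ge WE+\Phi-\gamma\sum_{j\in\mathcal J}\|v_j\|-C(\sigma+R)W/h .
\end{equation}
Let $\mathcal Q$ be the set of end cells of the wires. By~\eqref{eq:field},
\begin{equation}\label{eq:lower2}
\gamma\sum_{j\in\mathcal J}\|v_j\|\le C\eps WE+\gamma^2\sum_{Q\in\mathcal Q}\sup_Q\|V\| .
\end{equation}

Fix a basis of $\reals^p$ made of unit vectors $u$ with $u_1u_2\ne0$. For each of them and any point $z$,
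\[
|u\cdot V(z)|\le\int_0^\ell\Bigl(\frac1\ell\|V(z+su)\|+\|\sym V(z+su)\|\Bigr)ds .
\]
Apply this at a maximizer of $\|V\|$ in the closure of each $Q\in\mathcal Q$. Every end cell touches one of the hyperplanes $z_1\in\ell\mathbb Z$ or $z_2\in\ell\mathbb Z$. The segments have length $\ell$ and cross these hyperplanes at fixed nonzero angles. So any one cell meets at most $C$ segments, each in length at most $Ch$. Using~\eqref{eq:field} and~\eqref{eq:supV},
\[
\sum_{Q\in\mathcal Q}\sup_Q\|V\|\le\frac{Ch}\ell\sum_Q\sup_Q\|V\|+C\sum_Q\beta_Q\le Ch^{1-p}\Bigl(\frac{\err(x)}\ell+E\Bigr).
\]
Thus~\eqref{eq:lower2} is at most $C\eps WE+CW\err(x)/\ell$. For $\eps\le c$, the term $WE$ in~\eqref{eq:lower1} absorbs $C\eps WE$.
\end{proof}

\begin{lemma}\label{lem:upper}
There is an estimate $x'$, with all nodes in the unit cube, such that
\[
g_R(x')\le\Phi-cL\eps^2Wt+CWt+C\sigma W/h .
\]
\end{lemma}

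\begin{proof}
For honest nodes put $x_i'=x_i^\star-tU(x_i^\star)$. The field $U$ vanishes outside $\Omega_0$ and $\|U\|\le2$. So the anchors do not move, and all nodes stay in the cube. Place all malicious nodes of a wire at the new centroid of its first group. Leave the other malicious nodes at their true positions. We use $\phi_R(s)\le|s|$ and the inequality
\begin{equation}\label{eq:taylor}
0\le\|u+u'\|-\|u\|-\frac{u\cdot u'}{\|u\|}\le\frac{\|u'\|^2}{2\|u\|}\qquad(u\ne0).
\end{equation}

\emph{Wires.} Consider a wire of level $k$. By~\eqref{eq:tail}, the new difference of its end centroids is $\Delta-t(G_k\Delta+\xi)$, with $\|\xi\|\le2^{k+2}\ell_k/M$. By~\eqref{eq:G}, $\Delta^\top G_k\Delta\ge2^k\ell_k^2/4$. So~\eqref{eq:taylor} bounds the norm of this difference by
\[
\|\Delta\|-t2^k\ell_k\bigl(c-C/M-Ct2^k\bigr).
\]
Each end group still has diameter at most $Ch$, because $U$ is affine on each cell and $t\|G_{2L}\|\le1$. Now $M$ is large, $t2^k\le4^{-L}$ and $h\le t\ell/M$. So the wire costs at most $\gamma^2(\|\Delta\|-ct2^k\ell_k)$. By~\eqref{eq:count}, each of the $L$ levels saves at least $c\gamma^2h^{1-p}t\ge c\eps^2Wt$. Altogether the wires cost at most $\Phi-cL\eps^2Wt$.

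\emph{Honest links.} Their cost is at most $C\sigma W/h$ plus the sum of the absolute changes in their lengths. We show that this sum is at most $CWt$.

Suppose both ends of a link lie in the same $2L$-cube. By~\eqref{eq:G} and~\eqref{eq:taylor}, its length changes by at most
\[
r\,(tm_{2L}+t^216^L)=rt\,(m_{2L}+1).
\]
Each cell meets at most $C\kappa^2$ links, and $\int m_{2L}\le1$. These links contribute at most $CWt$.

The other links have an end within distance $r$ of a face of a $2L$-cube, so there are at most $CW/\ell$ of them. Write $\langle u\rangle$ for the norm of the difference of a function $u$ between the two true ends of a link. The change in length is at most $t\sum_k\langle U_k\rangle$, and
\[
\langle U_0\rangle\le r+\langle m_0\rangle,\qquad\langle U_k\rangle\le2^{k-1}r+\ell_k\langle m_{k-1}\rangle .
\]
A link with $\langle m_k\rangle\ne0$ has an end in $\Omega_k$ within distance $r$ of a face of a $k$-cube. There are at most $CW2^{-k}/\ell_k$ such links, so $\sum_{\text{links}}\langle m_k\rangle\le CW/\ell_k$. The total contribution is at most
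\[
CWt\Bigl(\frac{4^Lh}\ell+1+\sum_{k=1}^{2L}\frac{\ell_k}{\ell_{k-1}}\Bigr)\le CWt,
\]
since $4^Lh\le\ell$ and the last sum equals $2L/M\le2$.
\end{proof}

\subsection{The theorem}

Choose $C_1$ so that Lemma~\ref{lem:upper} gives $g_R(x')\le\Phi-Wt+C\sigma W/h$. If $\hat x$ minimizes $H$, then
\[
f_R(\hat x)\le H(\hat x)\le H(x')\le g_R(x').
\]
Lemma~\ref{lem:lower} now gives
\[
t\le C\err(\hat x)/\ell+C(\sigma+R)/h .
\]
The last term is at most $C\delta\le t/2$ when $c_1$ is small. Hence $\err(\hat x)\ge ct\ell\ge\delta$.

Suppose instead that the unused links report $\sqrt p$. They add a nonnegative amount to $f_R$, and they add nothing at $x'$. So both bounds still hold for $f_R$, and the conclusion for $H=f_R$ is unchanged. \hfill$\square$

\end{document}
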